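# How Small Can the Big M Be? Size versus Strength in Linear Formulations of Rooted Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Connectivity to a root can be modeled by a small single-commodity flow with a big $M$, or by a large multi-commodity flow without one. The coarse-to-fine flow of Borndörfer, Schwartz, and Surau lowers the big $M$ to about the number of coarse vertices, i.e., the root and the vertices of degree at least 3. We ask how much further any linear formulation can go. Call a formulation $M$-tight if its LP relaxation satisfies all node separator inequalities up to the factor $M$. For graphs with at most $N$ coarse vertices and $2\le M\le N/(200\log N)$, we show that $O(N/M)$ inequalities per edge always suffice, and that $\Omega(N/(M\log^2N))$ per edge are needed in the worst case. Arbitrary auxiliary variables and coefficients are allowed, as long as the constraints do not depend on the objective. For graphs with $n$ vertices and maximum degree 3, we prove a worst-case bound of $\Omega(n^{4/3}/(M^{12}\log^4n))$ inequalities for $M\le n^{1/36}/\log n$. Matching the arc separator formulation on such graphs can take $\Omega(n^2/\log^3n)$ inequalities, which is optimal up to the logarithmic factor.

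## 1 Introduction

Selecting a connected subgraph that contains a given root is a recurring task in integer programming, from districting to conservation planning and network design. The modeler faces a familiar choice. A single-commodity flow (SCF) has linear size, but it couples flow and vertex variables through a big $M$. A multi-commodity flow (MCF) [Bea84; Won84] needs no such constant, but it copies the graph once per vertex. Formulations with rooted node separators (RNS) or rooted arc separators (RAS) have exponentially many constraints. Comparisons of these models can be found in [DG10; RFK20].

Borndörfer, Schwartz, and Surau [BSS23] meet this choice in the pricing problem of a column generation method for toll enforcement. In their experiments, the SCF is the best of the four models overall. They regard its big $M$ as harmful but necessary, and they reduce it from $|V|-1$ to $|V_c|-1$ with a coarse-to-fine flow on the set $V_c$ of coarse vertices. This raises a question that comparisons of individual models cannot answer. *Is the big $M$ a defect of flow models, or does every small formulation have one in disguise?*

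Intermediate models are known. One can aggregate commodities partially [Kaz+21], or truncate a large extended formulation [VW06]. Lower bounds are scarce. For the spanning tree polytope, nothing beyond the dimension was known for a long time [KT17; Apr+21]. Recently, Pokutta [Pok26] proved a cubic bound for symmetric formulations, and Pelleriti and Pokutta [PP26] obtained a near-cubic bound without symmetry. These results are the closest to ours. They concern spanning trees of complete graphs, where cubic size means $|E|^{3/2}$. We are not aware of a superlinear lower bound for undirected connectivity that survives when the cut inequalities are weakened by a growing factor.

We measure a formulation by the factor $M$ up to which it implies the node separator inequalities. Our main result determines the worst-case trade-off between this factor and the size. With at most $N$ coarse vertices and $2\le M\le N/(200\log N)$, the required number of inequalities per edge is $N/M$, up to a factor $O(\log^2N)$. Hence, among all formulations of linear size, a coarse-to-fine flow has an essentially optimal guarantee in terms of $N$. For constant $M$, our lower bound is nearly quadratic in $|E|$.

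Road networks have small degrees, so we also study graphs with $n$ vertices and maximum degree 3. There, we rule out a general formulation of linear size for every $M\le n^{1/36}/\log n$. We also show that the strength of RAS can require nearly quadratic size.

The proofs start from the factorization method of Yannakakis [Yan91], in its version for relaxations [Bra+15]. The new step shows that a small formulation cannot keep track, at every potential separator vertex, of whether the target vertex is selected. It combines a rounding of the factors, an idea also used by Rothvoß [Rot13], with an entropy count as for the index function [KNR99]. For general graphs, what remains is a shifted disjointness matrix, to which we apply the method of [BM13; BP16]. For maximum degree 3, we give a separate argument based on sunflowers [ER60].

Section 2 introduces the measure and proves the upper bound. Section 3 contains the reduction that is common to all lower bounds, which are derived in Section 4. Section 5 lists what remains open.

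## 2 Tightness and a Grouped Coarse-to-Fine Flow

**Definitions and Notation.** Let $G=(V,E)$ be a connected undirected graph with root $r$ and $m=|E|$ edges. The set $V_c$ of *coarse* vertices consists of $r$ and all vertices of degree at least 3. An *$r$-tree* is a tree in $G$ that contains $r$, and we identify it with its vertex set. An *$r$-$v$-separator* is a set $S\subseteq V\setminus\{r,v\}$ that meets every $r$-$v$-path. We write $y(S)=\sum_{u\in S}y_u$. The symbol $\log$, the entropy $H$, and the mutual information $I$ refer to base 2.

**Definition 1.** *A* formulation *is a finite system of linear equations and inequalities in $y\in\mathbb R^V$ and auxiliary real variables, such that the incidence vector of every $r$-tree extends to a solution. Its* size *is the number of inequalities. For $M\ge1$, it is* $M$-tight *if all solutions satisfy*
$$y_v\le M\,y(S)\qquad\text{for all } v\ne r \text{ and all $r$-$v$-separators } S. \tag{1}$$

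A formulation may depend on $G$ and $r$ in any way, but it serves all objectives at once, as a pricing model does. We do not impose weight bounds on the trees.

**Measuring the Big M.** Suppose that a flow model delivers $y_v$ units to each vertex $v$ and limits the inflow of each commodity at $u$ to $My_u$. Then it is $M$-tight, because the flow to $v$ passes through $S$. The SCF and the MCF, as stated in [BSS23], limit each arc separately. With maximum degree $\Delta$, their relaxations are therefore $\Delta(|V|-1)$-tight and $\Delta$-tight, respectively. The relaxations of RNS and RAS are 1-tight.

The measure also has a direct meaning in pricing. If (1) fails, the objective $y_v-My(S)$ has a positive LP value. The LP then suggests a profitable column, although every tree must pay at least $M$ to collect a prize of 1.

**A Grouped Flow Formulation.** The upper bound combines partial aggregation with the coarse-to-fine idea of [BSS23]. Let $M\ge2$ and $\mu=\lfloor M/2\rfloor$. Split $V_c\setminus\{r\}$ into $q\le\lceil |V_c|/\mu\rceil$ groups $V_1,\dots,V_q$ of size at most $\mu$. Each group receives a flow $x^i\ge0$ on the bidirected graph. Besides $y_r=1$ and $0\le y\le1$, we require
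$$x^i(\delta^-(v))-x^i(\delta^+(v))=[v\in V_i]\,y_v,\qquad x^i(\delta^-(v))\le\mu\,y_v\qquad\forall v\ne r,\ \forall i. \tag{2}$$

Every component of $G-V_c$ is a path $v_1,\dots,v_\ell$. Let $v_0$ and $v_{\ell+1}$ be the coarse neighbors at its ends, where a missing neighbor has $y$-value 0. For each such path we add variables $z,z'$ with
$$y_{v_i}=z_i+z_i',\qquad y_{v_0}\ge z_1\ge\dots\ge z_\ell\ge0,\qquad y_{v_{\ell+1}}\ge z'_\ell\ge\dots\ge z'_1\ge0. \tag{3}$$

**Proposition 2.** *For $M\ge2$, the system (2), (3) is an $M$-tight formulation of size $O(m\lceil |V_c|/M\rceil)$.*

*Proof.* The size is clear. Given an $r$-tree $T$, route all flows along $T$, and set $z_i=1$ iff $v_0,\dots,v_i\in T$. If $v_i\in T$ and $z_i=0$, then $v_i,\dots,v_{\ell+1}\in T$, so (3) holds.

Now take any solution. For coarse $v$, decomposing the flow of its group into paths gives $y_v\le\mu\,y(S)$. Let $v=v_i$ be a path vertex with $z_i>0$. If $S$ meets $\{v_0,\dots,v_{i-1}\}$, then $z_i\le y(S)$ by (3). Otherwise, $v_0\ne r$ and $S$ separates $v_0$ from $r$, so $z_i\le y_{v_0}\le\mu\,y(S)$. The same bound holds for $z_i'$, and hence $y_v\le2\mu\,y(S)$. □

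With a single group, this formulation has linear size and is $2|V_c|$-tight.

## 3 Reduction to a Single Gate

Throughout this section, $k$ is sufficiently large, $1\le M\le d\le k$, and $\varepsilon=1/M$.

### 3.1 Construction

The base graph $\Gamma$ has a root $r$, $k$ *gates*, a set $\mathcal H$ of $d$ *hubs*, and $k$ disjoint copies of a *block*. The root is adjacent to all gates, and every gate is adjacent to all hubs. Each hub is adjacent to one vertex of each block. Certain paths from a hub to an *output* vertex of a block are called *routes*. The routes of a block are divided into $d$ *classes*. We use two kinds of blocks.

- **Star case.** The block is a single vertex, which is its output. Class $c\in\mathcal H$ has one route, the edge from hub $c$ to this vertex.
- **Butterfly case.** Here $\mathcal H=\{0,1\}^\ell$. The block has vertices $(u,i)$ for $u\in\mathcal H$ and $0\le i\le\ell$, and $(u,i-1)$ is adjacent to $(u,i)$ and $(u\oplus e_i,i)$. Hub $t$ is adjacent to $(t,0)$, and the outputs are the vertices $(u,\ell)$. Class $c\in\mathcal H$ has one route from every hub $t$. This route flips bit $i$ in step $i$ iff bit $i$ of $c$ is 1, and it ends at $(t\oplus c,\ell)$.

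In both cases, the routes of one class are vertex-disjoint.

To obtain $G$, subdivide every edge of $\Gamma$ once. In the butterfly case, we also *expand* every vertex $u$ of degree greater than 3 into a path on $\deg(u)$ vertices, each of which takes over one incident edge. Any vertex on the path of $r$ then serves as the root, and $G$ has maximum degree 3. The graph $G$ has $\Theta(kd)$ vertices and edges in the star case, and $\Theta(kd\log d)$ in the butterfly case. In particular, $|V|\le k^3$.

**Trees.** A *pattern* $\sigma$ for $D\subseteq\mathcal H$ selects at most one route in each block, and every selected route starts in $D$. For a gate $a$, consider the tree in $\Gamma$ formed by the edge $ra$, the edges from $a$ to $D$, and the routes of $\sigma$. Let $T(a,D,\sigma)$ be the corresponding $r$-tree in $G$, where expanded vertices are included entirely.

**Separators.** Let $U$ be a set of hubs and block vertices, let $B=U\cap\mathcal H$, and let $v\in U$ be an output. In the butterfly case, $S(a,U)$ consists of the subdivision vertices of the edges of $\Gamma$ that leave $U\cup\{a\}$. In the star case, we replace those that are adjacent to $a$ by $a$ itself. Either way, $S(a,U)$ is an $r$-$v$-separator.

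We say that $\sigma$ *respects* $U$ if each of its routes is contained in $U$ or disjoint from $U$. Then no route crosses the separator, so
$$|T(a',D,\sigma)\cap S(a,U)|=\begin{cases}\kappa(D,B)&\text{if }a'=a,\\ |D\cap B|&\text{if }a'\ne a,\end{cases} \tag{4}$$
where $\kappa(D,B)=1$ in the star case and $\kappa(D,B)=1+|D\setminus B|$ in the butterfly case.

### 3.2 Private Coordinates

Fix an $M$-tight formulation for $G$ of size $s-1$. By Farkas' lemma, $y(S)-\varepsilon y_v$ agrees on all solutions with a nonnegative combination of the slacks and the constant 1. We evaluate this identity at one solution for each tree $T=T(a,D,\sigma)$. This gives vectors $f(T),g(S,v)\in\mathbb R^s_{\ge0}$ with
$$\langle f(T),g(S,v)\rangle=|T\cap S|-\varepsilon\,[v\in T]. \tag{5}$$
If $g_j$ vanishes identically, set $f_j=0$. Otherwise, rescale coordinate $j$ so that $\max g_j=1$. Then $g_j\le1$ and $f_j\le|V|\le k^3$ for all $j$.

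Let $f^a(D,\sigma)$ arise from $f(T(a,D,\sigma))$ by setting to zero every coordinate that is positive in $f(T(a',D,\sigma))$ for some gate $a'\ne a$. Define $g^a(U,v)$ from the vectors $g(S(a,U),v)$ in the same way. For fixed arguments, different gates now have disjoint supports, so
$$\sum_a|\operatorname{supp}f^a(D,\sigma)|\le s,\qquad\sum_a|\operatorname{supp}g^a(U,v)|\le s. \tag{6}$$

**Lemma 3.** *If $\sigma$ respects $U$, then*
$$\langle f^a(D,\sigma),g^a(U,v)\rangle\le\kappa(D,B)-\varepsilon\,[v\in T(a,D,\sigma)].$$
*If, in addition, $D\cap B=\emptyset$, then the left-hand side equals $\kappa(D,B)$.*

*Proof.* The inequality follows from (4), (5), and nonnegativity. If $D\cap B=\emptyset$, all routes of $\sigma$ avoid $U$, so $v$ lies in none of the trees $T(a',D,\sigma)$. Thus (5) is zero whenever tree and separator use different gates. A coordinate that contributes to (5) when both use gate $a$ must therefore vanish for all other gates, both in $f$ and in $g$. So no contributing coordinate was set to zero. □

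### 3.3 Hiding the Target Vertex

Let $\mathcal D$ be the following distribution of hub sets. In the star case, each hub is included independently with probability $1/4$. In the butterfly case, $D$ is a uniform subset of a fixed size $h$, where $1\le h\le d$. A *marked set* $(D,t)$ consists of $D\sim\mathcal D$ and an independent uniform hub $t$, conditioned on $t\in D$.

The next lemma eliminates the blocks. Half of the discount $\varepsilon$ in Lemma 3 is now granted for merely sharing a hub with $B$.

**Lemma 4.** *Suppose that $s\le k^2/(2048\log k)$, and fix any distribution of sets $B\subseteq\mathcal H$. There are vectors $\varphi(D)\in[0,k^3]^s$ and $\gamma(B)\in[0,1]^s$, for $D,B\subseteq\mathcal H$, with the following properties.*

*(i) $\langle\varphi(D),\gamma(B)\rangle\le\kappa(D,B)$, with equality if $D\cap B=\emptyset$.*

*(ii) With probability at least $1/2$, a marked set $(D,t)$ is* good*, meaning that $\langle\varphi(D),\gamma(B)\rangle\le\kappa(D,B)-\varepsilon/2$ for all $B\ni t$.*

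*(iii) $\mathbb E_B|\operatorname{supp}\gamma(B)|\le k$.*

*Proof.* **Step 1: a random choice of the vectors.** Choose uniformly and independently a gate $a$, a class $c_i$ for each block $i$, and a block $i^*$. Choose a uniform output $v$ of block $i^*$.

A route in block $i$ is *available* for $D$ if it has class $c_i$ and starts in $D$. For each $D$, draw a pattern $\sigma^D$ independently across the blocks. A block stays empty with probability $1/2$. Otherwise it receives a uniform available route, if there is one. Let $\tau^D$ be $\sigma^D$ with block $i^*$ emptied.

Let $U_B$ be the union of $B$, the whole block $i^*$, and all routes available for $B$ in the other blocks. Define
$$\varphi(D)=f^a(D,\tau^D),\qquad\gamma(B)=g^a(U_B,v).$$
Routes of one class are disjoint, so $\tau^D$ respects $U_B$, and (i) follows from Lemma 3. By (6), the expected support size of $\gamma(B)$ is at most $s/k$. Hence (iii) fails with probability at most $s/k^2<1/2$.

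**Step 2: few routes are excluded.** For given $a$ and $D$, the *fingerprint* of a pattern is $\Phi(\sigma)=\lfloor2Ms\,f^a(D,\sigma)\rfloor$, rounded coordinatewise. If two patterns have the same fingerprint, their vectors $f^a$ have inner products with any $\gamma\in[0,1]^s$ that differ by at most $\varepsilon/2$.

The entries of a fingerprint are at most $k^6$. We can encode it by listing its nonzero entries with their positions, followed by a stop symbol. This is a prefix-free code over at most $k^8$ symbols. Draw $D\sim\mathcal D$ and write $c=(c_i)_i$. Since $a$ is uniform and independent of $(D,\sigma^D)$, inequality (6) gives
$$H(\Phi(\sigma^D)\mid a,D,c)\le8\,(s/k+1)\log k.$$

Call an available route *excluded* if it is used by no pattern of available routes that has the same fingerprint as $\sigma^D$. Let $p_i$ be the fraction of available routes in block $i$ that are excluded, with $p_i=0$ if none is available. Given $a,D,c$, the observed fingerprint has probability at most $\prod_i(1-p_i/2)\le2^{-\sum_ip_i/2}$. Taking logarithms and expectations yields
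$$\mathbb E\sum_ip_i\le16\,(s/k+1)\log k. \tag{7}$$

**Step 3: adding a route to the target.** Let $\mathcal A$ be the event that block $i^*$ has an available route but is left empty by $\sigma^D$. Its probability is $1/8$ in the star case and $1/2$ in the butterfly case. On $\mathcal A$, pick a uniform available route $R$ in block $i^*$. By (7), for large $k$,
$$\Pr[R\text{ is excluded}\mid\mathcal A]\le8\,\mathbb E\,p_{i^*}\le\frac{128\,(s/k+1)\log k}{k}\le\frac18 .$$

Condition on $\mathcal A$, and let $t$ be the hub of $R$. In the star case, $t=c_{i^*}$ is a uniform hub conditioned on lying in $D$. In the butterfly case, $t$ is uniform in $D$, and the endpoint $(t\oplus c_{i^*},\ell)$ is uniform and independent of $(D,t)$. In both cases, therefore, $(D,t)$ is a marked set and $R$ ends at an independent uniform output. The conditioning does not affect $a$, $i^*$, or, given $D$, the other blocks. So if we take the endpoint of $R$ as $v$, then $(D,t)$, $\varphi(D)$, and $\gamma$ have the same joint distribution as in Step 1 with an independent marked set. Moreover, $\tau^D=\sigma^D$.

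If $R$ is not excluded, some pattern $\sigma'$ of available routes uses $R$ and has the same fingerprint as $\tau^D$. For every $B\ni t$, this pattern respects $U_B$, and its tree contains $v$. Lemma 3 gives $\langle f^a(D,\sigma'),\gamma(B)\rangle\le\kappa(D,B)-\varepsilon$, so $(D,t)$ is good.

On average over Step 1, a marked set thus fails to be good with probability at most $1/8$. By Markov's inequality, (ii) fails with probability at most $1/4$. Hence some outcome satisfies all three properties. □

## 4 Lower Bounds

### 4.1 General Graphs

In the star case, Lemma 4 produces a disjointness matrix with a small shift. Braverman and Moitra [BM13] bounded the nonnegative rank of such matrices. Our shift holds only on average, so we give the proof, following the argument of Braun and Pokutta [BP16].

For distributions $P,Q$, let
$$\rho(P,Q)=1-\sum_j\sqrt{P(j)Q(j)}=\tfrac12\big\|\sqrt P-\sqrt Q\big\|_2^2.$$
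We use the following standard fact [Bar+04]. If $X$ is a uniform bit and $J$ has conditional distribution $P_X$, then $I(J;X)\ge\rho(P_0,P_1)$.

**Lemma 5.** *In the star case, properties (i) and (ii) imply $\log s\ge d/(32M)$.*

*Proof.* Give each hub $t$ an independent uniform side $Z_t\in\{1,2\}$. With probability $1/2$, put $t$ into $D$ if $Z_t=1$, and into $B$ if $Z_t=2$. Then $D\sim\mathcal D$ and $D\cap B=\emptyset$. By (i), we can draw an index $J$ that equals $j$ with probability $\varphi_j(D)\gamma_j(B)$. The bits $X_t=[t\in D\cup B]$ are independent given $Z$, so
$$\log s\ge I(J;X\mid Z)\ge\sum_tI(J;X_t\mid Z). \tag{8}$$

Fix $t$ and the sides of all other hubs. Then $D^0=D\setminus\{t\}$ and $B^0=B\setminus\{t\}$ are independent. Put $D^1=D^0\cup\{t\}$, $B^1=B^0\cup\{t\}$, and
$$P_{\alpha\beta}(j)=\mathbb E\,\varphi_j(D^\alpha)\cdot\mathbb E\,\gamma_j(B^\beta)\qquad(\alpha,\beta\in\{0,1\}).$$
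The vectors $P_{00},P_{10},P_{01}$ are the conditional distributions of $J$ for the three possible positions of $t$. By (i), $P_{11}$ has total mass $1-\eta$ for some $\eta\ge0$. Since $P_{10}P_{01}=P_{00}P_{11}$ coordinatewise, the Cauchy–Schwarz inequality gives
$$\rho(P_{10},P_{01})\ge1-\sqrt{1-\eta}\ge\eta/2.$$
With the other sides fixed, the fact above and the triangle inequality now give
$$I(J;X_t\mid Z_t)\ge\tfrac12\rho(P_{00},P_{10})+\tfrac12\rho(P_{00},P_{01})\ge\tfrac14\rho(P_{10},P_{01})\ge\eta/8 .$$

For uniform $t$ and random sides, $(D^1,t)$ is a marked set and $t\in B^1$. Hence $\mathbb E\,\eta\ge\varepsilon/4$ by (i) and (ii), and (8) proves the claim. □

**Theorem 6.** *Let $N$ be sufficiently large and $1\le M\le N/(200\log N)$. There is a rooted graph with at most $N$ coarse vertices and $m=\Theta(NM\log N)$ edges on which every $M$-tight formulation has size*
$$\Omega\!\left(\frac{N^2}{\log N}\right)=\Omega\!\left(\frac{mN}{M\log^2N}\right).$$

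*Proof.* Take the star case with $k=\lfloor(N-1)/3\rfloor$ and $d=\lceil64M\log k\rceil$. Then $M\le d\le k$, and there are $2k+d+1\le N$ coarse vertices. If $s\le k^2/(2048\log k)$, Lemmas 4 and 5 give $s\ge k^2$, a contradiction. □

For $M\ge2$, this matches Proposition 2 up to a factor $O(\log^2N)$. In particular, if formulations of size $O(m)$ are $M$-tight on all graphs with at most $N$ coarse vertices, then $M=\Omega(N/\log^2N)$.

In terms of the total number $n$ of vertices, the graph has $O(n)$ edges, and the bound reads $\Omega(n^2/(M^2\log^3n))$. Deleting the hubs leaves a forest. So for constant $M$, nearly quadratic size is needed already at treewidth $O(\log n)$.

### 4.2 Graphs of Maximum Degree Three

An expanded gate is no longer a single separator vertex, and $\kappa$ gains the term $|D\setminus B|$. Lemma 5 does not apply. We show instead that the discount in (ii) requires coordinates that react to two hubs at once, and that each coordinate can serve only few pairs of hubs.

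Take the butterfly case with $h=\lceil16M\rceil\le d$. Let $B$ contain each hub independently with probability $1/(2h)$. For $|P|\le h$ and $t\in P$, we have
$$\Pr[B\cap P=\emptyset]\ge\tfrac12,\qquad\Pr[B\cap P=\{t\}]\ge\tfrac1{4h}. \tag{9}$$
Given vectors as in Lemma 4, define for $|D|=h$ and $t\in D$
$$\gamma^0_j(D)=\mathbb E[\gamma_j(B)\mid B\cap D=\emptyset],\qquad\gamma_j^t(D)=\mathbb E[\gamma_j(B)\mid B\cap D=\{t\}].$$
Call $D$ *critical* for $j$ if $\gamma_j^0(D)\ge k^{-6}$, and if at least two hubs $t\in D$ satisfy
$$\gamma_j^t(D)<(1-h^{-2})\,\gamma_j^0(D). \tag{10}$$

**Lemma 7.** *Let $L=32h^6\ln(2k^6)$. For every $j$, a set $D\sim\mathcal D$ is critical for $j$ with probability at most $h^4L^2/d^2$.*

*Proof.* Consider critical sets $D_i=C\cup P_i$ for $i=1,\dots,q$, where $|C|\le1$ and $C,P_1,\dots,P_q$ are pairwise disjoint. We first show that $q\le L$.

Let $\pi$ be the distribution of $B$ given $B\cap C=\emptyset$, and let $w=\mathbb E_\pi\gamma_j(B)$. By (9), $w\ge\gamma_j^0(D_1)/2\ge k^{-6}/2$. The distribution $\nu=\gamma_j\pi/w$ has density at most $2k^6$ with respect to $\pi$. Its relative entropy, in natural units, therefore satisfies $\mathrm{KL}(\nu\|\pi)\le\ln(2k^6)$.

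Let $\nu_i$ and $\pi_i$ be the distributions of $B\cap P_i$ under $\nu$ and $\pi$. Since $|C|\le1$, some $t\in P_i$ satisfies (10) for $D_i$. The ratio $\nu_i/\pi_i$ equals $\gamma_j^0(D_i)/w$ at $\emptyset$ and $\gamma_j^t(D_i)/w$ at $\{t\}$. By (10), these two values cannot both lie within $h^{-2}/2$ of 1. By (9), $\nu_i$ and $\pi_i$ thus have total variation distance at least $1/(8h^3)$. Pinsker's inequality gives $\mathrm{KL}(\nu_i\|\pi_i)\ge1/(32h^6)$. As $\pi$ is a product measure and the $P_i$ are disjoint, these terms sum to at most $\mathrm{KL}(\nu\|\pi)$. Hence $q\le L$.

Now let $K$ be the union of a maximal family of disjoint critical sets. Then $|K|\le hL$, and $K$ meets every critical set. For $t\in K$, take a maximal family of critical sets that contain $t$ and are otherwise disjoint, and let $K_t$ be its union without $t$. Then $|K_t|\le hL$, and $K_t$ meets every critical set that contains $t$. So every critical set contains one of at most $h^2L^2$ pairs of hubs. Each pair lies in $D$ with probability at most $h^2/d^2$. □

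**Lemma 8.** *In the butterfly case, properties (i)–(iii) imply $d\le2h^3L\sqrt k$.*

*Proof.* We have $\kappa(D,B)=h+1$ if $D\cap B=\emptyset$, and $\kappa(D,B)=h$ if $|D\cap B|=1$. So (i) and (ii) give
$$\sum_j\varphi_j(D)\gamma_j^0(D)=h+1,\qquad\mathbb E_{(D,t)}\sum_j\varphi_j(D)\gamma_j^t(D)\le h-\frac\varepsilon4\le h-\frac4h. \tag{11}$$

Let $\Lambda(D)$ be the part of the first sum that comes from indices for which $D$ is critical. Indices with $\gamma_j^0(D)<k^{-6}$ contribute at most $sk^{-3}\le1/h$ to that sum. For every remaining index, the average of $\gamma_j^t(D)$ over $t\in D$ is at least $(1-h^{-1})(1-h^{-2})\gamma_j^0(D)$. Therefore (11) implies
$$h-\frac4h\ \ge\ (1-h^{-1})(1-h^{-2})(h+1)-\frac1h-\mathbb E\Lambda(D)\ \ge\ h-\frac3h-\mathbb E\Lambda(D),$$
and so $\mathbb E\Lambda(D)\ge1/h$.

For an upper bound, fix $B$ disjoint from $D$. The indices for which $D$ is critical contribute at most $h+1$ to $\langle\varphi(D),\gamma(B)\rangle$. They contribute nothing unless one of them lies in the support of $\gamma(B)$. By (9),
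$$\Lambda(D)\le2(h+1)\Pr_B\big[D\text{ is critical for some }j\in\operatorname{supp}\gamma(B)\big].$$
Averaging over $D$ and using (iii) and Lemma 7, we obtain $1/h\le4h\cdot k\cdot h^4L^2/d^2$. □

**Theorem 9.** *Let $n$ be sufficiently large and $1\le M\le n^{1/36}/\log n$. There is a rooted graph with at most $n$ vertices and maximum degree 3 on which every $M$-tight formulation has size*
$$\Omega\!\left(\frac{n^{4/3}}{M^{12}\log^4n}\right).$$

*Proof.* For a small constant $c_0>0$, put
$$k=\left\lfloor c_0\left(\frac{n}{M^9\log^2n}\right)^{2/3}\right\rfloor,$$
and let $d$ be the least power of 2 that exceeds $2h^3L\sqrt k$. Then $d=\Theta(M^9\sqrt k\log k)$. The bound on $M$ gives $k\ge\sqrt n$ and $M^9\log k=o(\sqrt k)$, so $h\le d\le k$ for large $n$. The butterfly graph has $O(kd\log d)=O(M^9k^{3/2}\log^2n)$ vertices, which is at most $n$ if $c_0$ is small enough. Lemmas 4 and 8 force $s>k^2/(2048\log k)$, and the claim follows. □

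The MCF of [BSS23] is 3-tight on these graphs. Every formulation at least as strong therefore needs $\Omega(n^{4/3}/\log^4n)$ inequalities in the worst case.

### 4.3 Arc Separators

The LP relaxation of RAS has arc variables $x\ge0$ on the bidirected graph. It requires $y_r=1$, $y\le 1$, and
$$x(\delta^-(v))=y_v\quad(v\ne r),\qquad x(\delta^-(U))\ge y_v\quad(v\in U\subseteq V\setminus\{r\}). \tag{12}$$
One flow per vertex expresses it with $O(|V||E|)$ inequalities [Won84]. This is nearly optimal even for maximum degree 3.

**Corollary 10.** *There are arbitrarily large rooted graphs with $n$ vertices and maximum degree 3 with the following property. Every formulation whose projection onto $y$ is contained in that of the RAS relaxation has size $\Omega(n^2/\log^3n)$.*

*Proof.* Let $G$ be the graph of Theorem 6 for $M=1$. Obtain $G'=(V',E')$ by expanding each vertex $u$ of degree greater than 3 into a path $K_u$, and put $K_u=\{u\}$ for the other vertices. Then $n=|V'|=\Theta(N\log N)$. For an edge $e\in E'$ at a subdivision vertex, let $u(e)$ be that vertex. For an edge inside a path, let $u(e)$ be an endpoint other than the root.

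Take a formulation for $G'$ as in the statement. Add equations that give all vertices of $K_u$ a common value $y_u$, and add the equation
$$\sum_{e\in E'}y_{u(e)}=y(V')-1. \tag{13}$$
The size is unchanged. The expanded trees $T(a,D,\sigma)$ remain feasible, because such a tree contains the edge $e$ exactly if it contains $u(e)$. The proof of Theorem 6 uses no other trees. It therefore suffices to show that all solutions satisfy (1) in $G$ with $M=1$.

Given a solution, choose $x$ as in (12), with value 0 on the arcs that enter the root. For an edge $e=uw$ with $u=u(e)$, we have $x_{uw}+x_{wu}\le y_u$. This follows from (12) with $U=\{u,w\}$, or directly if $w$ is the root. The left-hand sides sum to $y(V')-1$, so (13) forces equality for every edge. Hence, for every non-root vertex $u$ of $G$,
$$x(\delta^-(K_u))=|K_u|\,y_u-(|K_u|-1)\,y_u=y_u .$$

Let $S$ be an $r$-$v$-separator in $G$. Let $U$ be the union of the paths $K_u$ over all $u$ in $S$ or in the component of $v$ in $G-S$. Every arc that enters $U$ enters some $K_u$ with $u\in S$. Thus $y_v\le x(\delta^-(U))\le y(S)$. □

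## 5 Conclusions

We asked whether small formulations of rooted connectivity can avoid the loss that a big $M$ causes. In the worst case they cannot. For $2\le M\le N/(200\log N)$, grouping the commodities of a coarse-to-fine flow gives the best possible trade-off in terms of the number $N$ of coarse vertices, up to a factor $O(\log^2N)$. For formulations of linear size, a polynomial loss remains unavoidable at maximum degree 3.

Several questions remain open. For maximum degree 3 and constant $M$, the worst-case size lies between $n^{4/3-o(1)}$ and $O(n^2)$. Our hard graphs are not planar, so planar road networks may admit better models. Finally, condition (1) measures a ratio, and a point that violates it may have a small value $y_v$. Our bounds do not cover formulations that are allowed a constant additive error.
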